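\documentclass{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{natbib,amsfonts,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\VV}{\mathrm{var}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Pin}{P_{\mathrm{in}}}
\newcommand{\Pout}{P_{\mathrm{out}}}

\title{On the Exact Sample Size for Causal Ordering with Equal Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In a linear structural equation model with equal error variances, a causal ordering can be estimated by repeatedly selecting a variable of least residual variance. We determine the minimax sample size for this task, including its leading constant, and show that the top-down algorithm of Chen, Drton and Wang attains it. For $p$ Gaussian variables, in-degree at most $q$ and squared edge weights at least $\zeta$, it is asymptotic to $(2+\sqrt{4+2q\zeta})^2\zeta^{-2}\log p$ when $\zeta\to0$, $q\to\infty$ and $\log q=o(\log p)$. Below this threshold the worst-case success probability of every method tends to zero. Earlier upper and lower bounds differed by a factor of order $q$.
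\end{abstract}

\maketitle

\section{Introduction}

In a linear structural equation model, each of $p$ variables is a linear function of its parents in a directed acyclic graph plus an independent error. If the errors share one variance, then the joint distribution determines the graph \citep{Peters2014,Loh2014}. \citet{Chen2019} turned this fact into a top-down algorithm that builds a causal ordering by comparing residual variances. For graphs of in-degree at most $q$, they proved that on the order of $q^2\log p$ observations suffice, with a further factor that depends on the conditioning of the covariance matrix and on the least squared edge weight $\zeta$.

This note asks exactly how many observations are needed. We show that, for error probability $\epsilon$ and weak edges, the answer is asymptotically the positive solution $n$ of
\begin{equation}\label{eq:balance}
n\log(1+\zeta)\;=\;\sqrt{8n\log(p^2/\epsilon)}\;+\;2q\log p ,
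\end{equation}
provided that $q\to\infty$ and $\log q=o(\log p)$. The top-down algorithm succeeds just above this sample size, and no method succeeds just below it. For fixed $\epsilon$ the result extends to edges of any bounded strength $\zeta$, in the larger model class that constrains only the edges of the transitive reduction. The main work lies in the lower bound. The first term in~\eqref{eq:balance} is the price of comparing all $p^2$ pairs of error variances, which seems wasteful in a graph with only about $p$ edges. We show that it cannot be avoided, by constructing sparse graphs in which almost $p^2$ different directed paths can each be reversed with hardly any effect on the distribution except at their two ends.

The closest earlier results are the following. \citet{Gao2022} improved $q^2\log p$ to $q\log(p/q)$, treating $\zeta$ and the extreme eigenvalues of the covariance matrix as constants. \citet{Daskalakis2025} removed the eigenvalue condition. Their upper bound for ordering has order $\zeta^{-2}q\log(p/q)$, and their lower bound has order $\zeta^{-2}\log p$. \citet{Shin2026} gave a polynomial-time method whose guarantee again involves the conditioning of the covariance matrix. None of these results identifies the joint dependence on $q$ and $\zeta$ or a leading constant. We compare them with ours in Section~\ref{sec:estimation}.

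\section{Structural Equation Models and Topological Orderings}

We adopt the notation of \citet{Chen2019}. Thus $X\sim(B,\sigma^2)$ means that
\[
X_j=\sum_{k\ne j}\beta_{jk}X_k+\varepsilon_j,\qquad j=1,\dots,p,
\]
for $B=(\beta_{jk})$ and independent centered errors of variance $\sigma^2>0$. We write $X\sim(B,\sigma^2,\gamma)$ if, in addition, $\EE\exp(t\varepsilon_j)\le\exp(\gamma^2t^2/2)$ for all $t\in\RR$ and all $j$. Gaussian, uniform and Rademacher errors allow $\gamma=\sigma$.

The graph $\G(B)$ has an edge $k\to j$ when $\beta_{jk}\neq0$, and it is always assumed acyclic. Every node counts as its own descendant. A set is ancestral if it contains the parents of its members. A topological ordering lists each node after its parents. An estimator is a possibly randomized map from $n$ independent copies of $X$ to an ordering, and it \emph{fails} if this ordering is not topological.

Call an edge $k\to j$ \emph{irredundant} if it is the only directed path from $k$ to $j$. Among the $p\times p$ matrices $B$ whose graph is acyclic with in-degree at most $q$, we consider the classes
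\begin{align*}
\B(p,q,\zeta)&=\{B:\beta_{jk}^2\ge\zeta\text{ for every edge }k\to j\},\\
\B^+(p,q,\zeta)&=\{B:\beta_{jk}^2\ge\zeta\text{ for every irredundant edge }k\to j\}.
\end{align*}
The first is the class of \citet{Chen2019}, and it is contained in the second. Neither class bounds the coefficients from above.

We write $\TV$ for total variation distance and $\phi_v$ for the density of $N(0,vI)$ in any dimension. When discussing samples, we use the same symbol for a variable and for the vector of its $n$ observations.

\section{Reversibility by Reordering Variances}\label{sec:junction}

Our lower bound rests on a fact about population covariances. There is a Gaussian vector with $2m$ distinguished coordinates, called \emph{ports}, such that any $m$ of the ports generate all other coordinates through structural equations with unit error variances. We refer to the $m$-element subsets $A$ of $\{1,\dots,2m\}$ as \emph{states}.

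\begin{theorem}\label{thm:junction}
For every $m\ge1$ there exist a finite set $\C$, a total order $\prec_A$ on $\C$ for each state $A$, and a constant $K\ge2$ with the following property. For all sufficiently small $\zeta>0$ there is a nondegenerate centered Gaussian vector $(U,V)\in\RR^{2m}\times\RR^{\C}$ such that
\begin{enumerate}
\item[(a)] $\VV(U)=vI$ with $v=1+K\zeta$, and $\VV(U\mid V)=I$;
\item[(b)] $\VV\{V_c\mid U_A,(V_{c'}:c'\prec_Ac)\}=1$ for all states $A$ and all $c\in\C$;
\item[(c)] every coefficient in the regressions in \textup{(b)}, and in the regression of $U$ on $V$, has square at least $\zeta$.
\end{enumerate}
\end{theorem}

We first solve these equations to leading order near the identity covariance and then apply the implicit function theorem. The first lemma supplies the orders. Let $r_A(c)$ be the number of predecessors of $c$ under $\prec_A$. Let $\mathcal{E}_A$ be the undirected graph on $\C$ that joins two elements when $\prec_A$ ranks them one way and every other order $\prec_{A'}$ ranks them the opposite way.

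\begin{lemma}\label{lem:orders}
The set $\C$ and the orders can be chosen such that
\begin{enumerate}
\item[(i)] $r_A(c)=\alpha_c-\sum_{i\in A}g_{ic}$ for some real numbers $\alpha_c$ and $g_{ic}$;
\item[(ii)] for at least $4^m$ elements $c$, the rank $r_A(c)$ does not depend on $A$;
\item[(iii)] every graph $\mathcal{E}_A$ is connected.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_A\in\{\pm1\}^{2m}$ equal $+1$ exactly on $A$. For $(x,t)\in\RR^{2m}\times\RR$ put $\psi_A(x,t)=t+\langle s_A,x\rangle$. We will choose $\C\subset\RR^{2m+1}$ and let $\prec_A$ sort it by the value of $\psi_A$. The set
\[
O_A=\{z:\psi_A(z)\psi_{A'}(z)<0\text{ for all states }A'\neq A\}
\]
is open, is invariant under multiplication by nonzero scalars, and contains $(s_A,1-2m)$. Call two points $A$-adjacent if their difference lies in $O_A$. Two $A$-adjacent points of $\C$ are joined in $\mathcal{E}_A$.

Let $\mathbb{B}$ be the closed unit ball. Each $c\in\mathbb{B}$ is $A$-adjacent to a point of $\mathbb{B}$. Indeed, we may take a short step from $c$ in a direction $z\in O_A$, chosen with $\langle z,c\rangle<0$ if $c\ne0$. The continuous function $c\mapsto\max_{c'\in\mathbb{B}}\mathrm{dist}(c-c',\RR^{2m+1}\setminus O_A)$ is therefore positive on $\mathbb{B}$. Choose $\delta>0$ such that it is at least $4\delta$ on $\mathbb{B}$ for all $A$, and such that
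\begin{equation}\label{eq:delta}
2\delta\le(2m-1)^{-1/2}-(2m+1)^{-1/2}.
\end{equation}
Call a finite subset of $\mathbb{B}$ a net if its distance from each point of $\mathbb{B}$ is less than $\delta$. Two points of a net at distance at most $3\delta$ have a common $A$-adjacent point in the net, namely a net point closest to the maximizer $c'$ for the first of them. Any two points of a net are linked by a chain of net points with steps at most $3\delta$, obtained by following the segment between them. So every net is connected under $A$-adjacency.

Take a net $\C_0$ of rational points for which the numbers $t+\langle s,x\rangle$, with $(x,t)\in\C_0$ and $s\in\{\pm1\}^{2m}$, are all distinct. This only requires avoiding finitely many hyperplanes. Let $\mathcal{H}$ be the set of these numbers, and let $\C_1$ be the closure of $\C_0$ under sign changes of the coordinates of $x$. Each $\psi_A$ maps $\C_1$ bijectively onto $\mathcal{H}$. Choose an arithmetic progression $\mathcal{P}\supseteq\mathcal{H}$ with the same minimum and maximum as $\mathcal{H}$ and with $|\mathcal{P}\setminus\mathcal{H}|\ge4^m$. Define
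\[
\C=\C_1\cup\{(0,t):t\in\mathcal{P}\setminus\mathcal{H}\}.
\]
Each $\psi_A$ maps $\C$ bijectively onto $\mathcal{P}$. Hence $r_A(c)$ is a fixed affine function of $\psi_A(c)$, which gives (i). The added points give (ii).

The set $\C\cap\mathbb{B}$ is a net. For (iii) it remains to find a neighbor in $\C_1$ for each added point $(0,t)$ with $|t|>1$. We treat $t>1$, as the other case is symmetric. Put $u=t(2m+1)^{-1/2}+\delta$. If $u\le1$, take $c\in\C_1$ at distance less than $\delta$ from $u(2m+1)^{-1/2}(s_A,1)$. If $u>1$, take $c\in\C_1$ with $\psi_A(c)=\max\mathcal{H}$. In both cases $\psi_A(c)>t$, and $\|c\|\le u+\delta\le t(2m-1)^{-1/2}$ by~\eqref{eq:delta}. For $A'\ne A$, the linear form $\psi_A+\psi_{A'}$ has norm at most $2(2m-1)^{1/2}$. Thus $\psi_A(c)+\psi_{A'}(c)\le2t$, and so $\psi_{A'}(c)<t$. This shows that $c$ is $A$-adjacent to $(0,t)$.
\end{proof}

The next lemma gives the leading-order solution.

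\begin{lemma}\label{lem:firstorder}
For these orders there are a matrix $W\in\RR^{2m\times\C}$ without zero entries and numbers $d_0>0$ and $d_c$, $c\in\C$, such that $WW^T=d_0I$ and
\begin{equation}\label{eq:firstorder}
\sum_{i\in A}W_{ic}^2+r_A(c)=d_c\qquad\text{for all states $A$ and all $c\in\C$}.
\end{equation}
\end{lemma}

\begin{proof}
Set aside $4^m$ elements as in Lemma~\ref{lem:orders}(ii), and label them by $s\in\{\pm1\}^{2m}$. For every other $c$, put $W_{ic}=(g_{ic}+G)^{1/2}$ with $G>\max|g_{ic}|$, and let $E$ be the sum of the outer products of these columns. Let the column labelled $s$ be $G_s^{1/2}s$, where
\[
G_s=4^{-m}\Big(G'-\sum_{i<j}E_{ij}s_is_j\Big)
\]
and $G'$ is large enough to make all $G_s$ positive. All states have size $m$, so the left side of~\eqref{eq:firstorder} does not depend on $A$. For $i\neq j$ we have $\sum_sG_ss_is_j=-E_{ij}$, so $WW^T$ is diagonal. Summing~\eqref{eq:firstorder} over $c$ shows that $\sum_{i\in A}(WW^T)_{ii}$ is the same for all states. The diagonal entries are therefore equal.
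\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:junction}]
Keep $d_0$ fixed. Treat $W$, $d=(d_c)$ and a symmetric matrix $S$ with zero diagonal as unknowns, and set
\[
\VV\begin{pmatrix}U\\V\end{pmatrix}=
\begin{pmatrix}(1+d_0\lambda^2)I&\lambda W\\ \lambda W^T&I+\lambda S+\lambda^2\mathrm{diag}(d)\end{pmatrix}.
\]
The functions
\[
F=\lambda^{-2}\{\VV(U\mid V)-I\},\qquad
F_{A,c}=\lambda^{-2}\big[\VV\{V_c\mid U_A,(V_{c'}:c'\prec_Ac)\}-1\big]
\]
extend smoothly to $\lambda=0$ by the Schur complement formula. At $\lambda=0$ they equal
\[
F=d_0I-WW^T,\qquad F_{A,c}=d_c-\sum_{i\in A}W_{ic}^2-\sum_{c'\prec_Ac}S_{cc'}^2 .
\]
They all vanish at the base point given by $\lambda=0$, Lemma~\ref{lem:firstorder}, and $S_{cc'}=1$ for $c\ne c'$.

Fix a state $A_0$ and an element $c_0$. Consider the equations $F=0$ and $F_{A,c}=0$, omitting those with $c=c_0$ and $A\ne A_0$. We claim that their derivative in $(W,S,d)$ at the base point is surjective. As $W$ has full row rank, the derivative of $F$ in $W$ maps onto the symmetric matrices. At $\lambda=0$ the function $F$ does not involve $(S,d)$. It thus suffices to show that the derivative of the retained $F_{A,c}$ in $(S,d)$ is surjective.

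Let $e_{A,c}$ be the coordinate vectors for the full array $(F_{A,c})$. The derivative in $d_c$ is $\sum_Ae_{A,c}$. If $c'\prec_Ac$ are joined in $\mathcal{E}_A$, the derivative in $S_{cc'}$ is $-2(e_{A,c}+\sum_{A'\ne A}e_{A',c'})$. The range therefore contains $e_{A,c}-e_{A,c'}$. By Lemma~\ref{lem:orders}(iii) it contains $e_{A,c}-e_{A,c_0}$ for all $A$ and $c$. It also contains $\sum_Ae_{A,c_0}$. After the omitted coordinates are deleted, these vectors span the whole space, which proves the claim.

By the implicit function theorem, the retained equations have a solution for all small $\lambda$, and this solution tends to the base point as $\lambda\to0$. With $v=1+d_0\lambda^2$, the product over $c$ of the conditional variances in (b) is
\[
\det\VV(V\mid U_A)=\frac{\det\VV(V)\det\VV(U_A\mid V)}{\det\VV(U_A)}=v^{-m}\det\VV(V).
\]
This does not depend on $A$, and it equals $1$ for $A_0$. So the omitted equations hold too.

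Finally, each coefficient in (c), divided by $\lambda$, converges to an entry of $W$ or an off-diagonal entry of $S$ at the base point. These limits are nonzero. Taking $\lambda^2=K\zeta/d_0$ with $K$ large gives (a)--(c).
\end{proof}

We call $(U,V)$ a \emph{junction}. In state $A$, the ports in $A$ are its inputs and the other ports are its outputs. Given the inputs, we may generate the $V_c$ in the order $\prec_A$ and then generate the outputs from $V$. By Theorem~\ref{thm:junction}, this is an acyclic system of structural equations with independent standard normal errors and squared coefficients at least $\zeta$. Its in-degree is at most $|\C|+m$. Since the ports are independent, the conditional density of the generated variables given the inputs is
\begin{equation}\label{eq:junctiondensity}
f(V\mid U)\prod_{i\notin A}\phi_v(U_i),
\end{equation}
where the conditional density $f$ of $V$ given $U$ is the same in every state.

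\section{Estimation and Sample Size}\label{sec:estimation}

\subsection{Problems of Any Dimension}

The top-down algorithm of \citet{Chen2019} starts from an empty list $\Theta$. In each of $p$ steps it appends a node $j\notin\Theta$ that minimizes
\begin{equation}\label{eq:criterion}
\min_{C\subseteq\Theta,\,|C|\le q}\;\min_{b\in\RR^C}\|X_j-X_Cb\|^2,
\end{equation}
with ties broken arbitrarily. It uses neither $\sigma^2$ nor $\zeta$. The choice $q=p-1$ gives their procedure for low-dimensional problems.

\begin{theorem}\label{thm:upper}
Let $X\sim(B,\sigma^2,\gamma)$ with $B\in\B^+(p,q,\zeta)$ and $1\le q<p$. Put $\kappa=\gamma^2/\sigma^2$, and let $\nu\in[2,32\kappa^2]$ be an upper bound on all $\VV(\varepsilon_j^2/\sigma^2)$. For $\epsilon\in(0,1)$ define
\[
x=\log(2p^2q/\epsilon),\qquad D=\Big\{\sqrt{q+2}+\sqrt{2q\log(ep/q)+2x}\Big\}^2 .
\]
The top-down algorithm fails with probability at most $\epsilon$ if
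\begin{equation}\label{eq:subg}
\frac{n\zeta}{1+\zeta}>2\sqrt{\nu nx}+\frac{128\kappa^3}{\nu}x+\kappa D .
\end{equation}
For Gaussian errors the same conclusion holds if $n>q+2$ and
\begin{equation}\label{eq:gauss}
n\Big\{1-\frac{e^{D/(n-q-2)}}{1+\zeta}\Big\}>\sqrt{8nx}+64x .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Its point is that the search over the sets $C$ enters only through $D$, and not through the term of order $\sqrt n$. One may always take $\nu=32\kappa^2$, and one may take $\nu=2$ when $\gamma=\sigma$. For $\zeta\le1$ it is thus enough that $n$ exceed an absolute constant times
\begin{equation}\label{eq:rate}
\kappa^2\zeta^{-2}\log(p/\epsilon)+\kappa\zeta^{-1}q\log(ep/q).
\end{equation}
In comparison, Theorem~3 of \citet{Chen2019} requires at least a constant times $\kappa^2\zeta^{-2}q^2\log(p/\epsilon)$ observations, however well conditioned the model is. Their Theorem~2 requires the same with $p$ in place of $q$.

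\subsection{High-dimensional Problems}

Write $\ell=\log(1+\zeta)$ and $\Lambda=\log(p^2/\epsilon)$. The positive solution of~\eqref{eq:balance} is
\[
n_*=\frac{2}{\ell^2}\Big(\sqrt{\Lambda}+\sqrt{\Lambda+q\ell\log p}\Big)^2 .
\]
Our main result says that $n_*$ is the minimax sample size up to a factor $1+o(1)$.

\begin{theorem}\label{thm:main}
Let $p\to\infty$, and let $q$, $\zeta$ and $\epsilon$ depend on $p$, with $q\to\infty$ and $\log q=o(\log p)$. Fix $\eta\in(0,1)$.

\textup{(i)} Suppose $\zeta\to0$ and $\limsup\epsilon<1$. Then the following hold for all large $p$.
\begin{enumerate}
\item[(a)] If $n\ge(1+\eta)n_*$, the top-down algorithm fails with probability at most $\epsilon$ whenever $X\sim(B,\sigma^2,\sigma)$ with $B\in\B^+(p,q,\zeta)$.
\item[(b)] If $n\le(1-\eta)n_*$, every estimator fails with probability greater than $\epsilon$ for some Gaussian $X\sim(B,1)$ with $B\in\B(p,q,\zeta)$.
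\end{enumerate}

\textup{(ii)} Suppose instead that $\zeta$ is bounded and $\epsilon\in(0,1)$ is fixed. Then, for all large $p$, statement \textup{(a)} holds for Gaussian errors, and statement \textup{(b)} holds with $\B^+$ in place of $\B$.
\end{theorem}

The limits $q\to\infty$ and $\zeta\to0$ may be arbitrarily slow, and in part (i) the error level $\epsilon$ may be arbitrarily small. For every fixed $\epsilon$,
\[
n_*\sim\big(2+\sqrt{4+2q\ell}\big)^2\ell^{-2}\log p .
\]
The minimax probability of failure therefore drops from $1-o(1)$ to $o(1)$ at this sample size. The threshold is asymptotic to $16\zeta^{-2}\log p$ if $q\zeta\to0$, and to $2q\log p/\log(1+\zeta)$ if $q\zeta\to\infty$.

In this regime the theorem closes the gap between the bounds for ordering in \citet{Daskalakis2025}. Their upper bound is too large by a factor of order $\min(q,1/\zeta)$, and their lower bound is too small by a factor of order $1+q\zeta$. A sum of two terms as in~\eqref{eq:rate} already appears in the ordering guarantee of \citet{Shin2026}. There the two terms carry additional factors of order $(\max_j\Sigma_{jj}/\sigma^2)^2$ and $\max_j\Sigma_{jj}/\lambda_{\min}(\Sigma)$, where $\Sigma=\VV(X)$, and both factors are unbounded over $\B$. On the other hand, their method runs in polynomial time, whereas~\eqref{eq:criterion} involves a search over subsets.

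For part (ii) we may pass to subsequences along which $\zeta$ converges, and the limit zero is covered by part (i). So we need only treat $\zeta\to0$ and $\zeta\to\zeta_0>0$. The upper bounds are deduced from Theorem~\ref{thm:upper} at the end of Appendix~\ref{app:upper}. The lower bounds are proved in the next section.

\section{Least Favorable Models}

An estimator may discard observations, so we assume $n=\lfloor(1-\eta)n_*\rfloor$ when proving the lower bounds.

\subsection{Inflating an Error Variance}

Many weak parents of unknown identity look like additional noise. \citet{Reeves2019} established a sharp form of this phenomenon in sparse regression. The version below combines the soft covering argument of \citet{Wyner1975} and \citet{Han1993} with the geometric power allocation used in sparse superposition codes \citep{Joseph2014}.

\begin{lemma}\label{lem:cover}
Let $a\in(0,1)$ and $0\le\rho\le2(1-a)(\log N)/n$. Let $Z$ consist of independent $N(0,I_n)$ vectors $Z_{tu}$, for $t\le r$ and $u\le N$. Draw $u_1,\dots,u_r$ independently and uniformly from $\{1,\dots,N\}$, and put
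\begin{equation}\label{eq:codeword}
h=\sum_{t=1}^r\{\rho(1+\rho)^{t-1}\}^{1/2}Z_{tu_t}.
\end{equation}
Let $G_Z$ be the conditional law given $Z$ of $h+\varepsilon$, for an independent $\varepsilon\sim N(0,I_n)$. Then
\[
\EE\,\TV\big[G_Z,N\{0,(1+\rho)^rI_n\}\big]\le2rN^{-a^3/2}.
\]
\end{lemma}

\begin{proof}
First let $r=1$. Draw $y\sim N\{0,(1+\rho)I_n\}$ independently of $Z$, and put $L_u=\phi_1(y-\sqrt\rho Z_{1u})/\phi_{1+\rho}(y)$. Given $y$, the $L_u$ are independent and identically distributed with mean one. The expected distance equals $\frac12\EE|N^{-1}\sum_uL_u-1|$.

Under the law with density $L_1$ relative to that of $(Z_{11},y)$, we have $y=\sqrt\rho Z_{11}+\varepsilon$. Each coordinate then contributes $\frac12\log(1+\rho)+\frac12\{y_i^2/(1+\rho)-\varepsilon_i^2\}$ to $\log L_1$. The second summand is $\{\rho/(1+\rho)\}^{1/2}$ times a product of two independent standard normal variables. Therefore
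\[
\EE L_1^{1+a}=\Big\{\frac{(1+\rho)^a}{1-a^2\rho/(1+\rho)}\Big\}^{n/2}
\le\{(1+\rho)^a(1+a^2\rho)\}^{n/2}\le e^{n\rho a(1+a)/2}\le N^{a-a^3}.
\]
Split each $L_u$ according to whether $L_u\le N$, and center both parts conditionally on $y$. This gives
\[
\EE\Big|\frac1N\sum_uL_u-1\Big|\le\big(N^{-1}\EE L_1^21_{\{L_1\le N\}}\big)^{1/2}+2\EE L_11_{\{L_1>N\}}\le3N^{-a^3/2}.
\]

For general $r$, rescale this bound. It shows that adding the $t$th summand of~\eqref{eq:codeword} to independent $N\{0,(1+\rho)^{t-1}I_n\}$ noise yields $N\{0,(1+\rho)^tI_n\}$, up to expected distance $2N^{-a^3/2}$. Convolution does not increase total variation, so the $r$ errors add.
\end{proof}

The coefficients in~\eqref{eq:codeword} may be too small for our model classes. The next lemma removes this obstacle at the cost of one additional parent.

\begin{lemma}\label{lem:weak}
Consider a finite family of models $Y=BY+\Gamma Z+\varepsilon$, where $Z\in\RR^{p_1}$ and $\varepsilon\in\RR^{p_2}$ are independent standard normal vectors and $p_1+p_2<p$. Assume that $B\in\B(p_2,q,\zeta)$ and that each row of $(B,\Gamma)$ has at most $q-1$ nonzero entries. Suppose that, under some prior on the family, every estimator based on $n$ copies of $(Z,Y)$ fails to order $\G(B)$ with probability at least $\epsilon'$. Then, with $n$ observations, the supremum of the failure probability of any estimator over the Gaussian models with coefficient matrix in $\B(p,q,\zeta)$ and $\sigma^2=1$ is at least $\epsilon'$. The same holds with $\B^+$ in both places.
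\end{lemma}

\begin{proof}
Add an independent standard normal variable $Z_0$. For $M\ge1$ define $\xi_0=Z_0$ and $\xi_t=M\xi_{t-1}+Z_t$ for $1\le t\le p_1$. Then
\[
\tilde Z_t:=M^{t-p_1}\xi_{p_1}-M\xi_{t-1}=\sum_{u\ge t}M^{t-u}Z_u
\]
tends to $Z_t$ as $M\to\infty$. Replace $\Gamma Z$ by $\Gamma\tilde Z$ in each model. For fixed $n$ and $p$, this changes the law of the sample of $(Z_0,Z,Y)$ by an amount in total variation that tends to zero as $M\to\infty$.

The rows of the finitely many matrices $I-B$ are nonzero. Scaling up a generic vector therefore gives a single $\mu$ with $|\{(I-B)\mu\}_j|\ge\sqrt\zeta+\sum_t|\Gamma_{jt}|$ for all $j$ and all models. In a modified model, $X=Y+\mu\xi_{p_1}$ satisfies
\[
X_j=(BX)_j-M\sum_t\Gamma_{jt}\xi_{t-1}+\Big[\{(I-B)\mu\}_j+\sum_t\Gamma_{jt}M^{t-p_1}\Big]\xi_{p_1}+\varepsilon_j .
\]
For large $M$, the vector $(\xi,X)$, padded with isolated nodes, thus follows a model in the required class. Its graph induces $\G(B)$ on $X$. The map from $(Z_0,Z,Y)$ to $(\xi,X)$ is the same for all models, so any estimator for the class yields an estimator for the family. Letting $M\to\infty$ proves the claim.
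\end{proof}

From now on we take
\[
a=\eta/4,\qquad r=q-3,\qquad N=\lfloor p/(4q)\rfloor .
\]
Then $Z$ comprises at most $p/4$ variables, $r\log N\sim q\log p$, and the bound in Lemma~\ref{lem:cover} tends to zero.

\subsection{Weak Edges}

Assume the conditions of Theorem~\ref{thm:main}(i). Fix $m$ with $\log m/\log(2m)>1-\eta/16$, and take the junction of Theorem~\ref{thm:junction}, whose ports have variance $v=1+K\zeta$. Put
\[
v_0=\frac1{1-\zeta},\qquad s=\min\Big\{v_0,\;1+\frac{2(1-a)r\log N}{n}\Big\},\qquad\tau=\frac{v_0-s}{2}.
\]
Lemma~\ref{lem:cover} applies with $\rho=s^{1/r}-1\le(s-1)/r$. Since $n\le(1-\eta)n_*$, equation~\eqref{eq:balance} gives
\[
\ell\le(1-\eta/2)\big\{\sqrt{8\Lambda/n}+2q(\log p)/n\big\}.
\]
Moreover, $v_0-1\sim\ell$. For large $p$ it follows that $2\tau\le(1-\eta/3)\sqrt{8\Lambda/n}$, and hence
\begin{equation}\label{eq:tau}
n\tau^2/4\le(1-\eta/3)\Lambda/2 .
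\end{equation}

An \emph{arm} is a path of variables $Y_0,\dots,Y_R$ with $R=q^2$. Let $\zeta=w_1\le\dots\le w_{R+1}=1-1/v$ be equally spaced. Given $Z$, we consider two laws for the sample from an arm:
\begin{align*}
\Pin:&\quad Y_0=h+\varepsilon_0,&& Y_t=\sqrt{w_t}\,Y_{t-1}+\varepsilon_t\quad(1\le t\le R),\\
\Pout:&\quad Y_R\sim N(0,vI_n),&& Y_{t-1}=\sqrt{w_t}\,Y_t+\varepsilon_{t-1}\quad(1\le t\le R).
\end{align*}
The errors are standard normal, and $\Pin$ averages over the random indices in~\eqref{eq:codeword}. Because the weights vary slowly, nearly all information about the direction of an arm sits at its end $Y_0$.

\begin{lemma}\label{lem:overlap}
Let $\theta=\exp\{-(1-\eta/4)\Lambda/2\}$. With probability tending to one over $Z$, we have $\int\min(d\Pin,d\Pout)\ge\theta/2$.
\end{lemma}

\begin{proof}
Let $P'$ and $Q'$ be the laws of $n$ independent centered Gaussian vectors with covariances $\Sigma_P$ and $\Sigma_Q$. Let $\delta_i$ be the eigenvalues of $\Delta=\Sigma_Q^{1/2}(\Sigma_P^{-1}-\Sigma_Q^{-1})\Sigma_Q^{1/2}$. Under $Q'$, the variable $\log(dQ'/dP')$ has mean $\frac n2\sum_i\{\delta_i-\log(1+\delta_i)\}$ and variance $n\|\Delta\|_F^2/2$. Suppose that
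\begin{equation}\label{eq:frob}
\|\Delta\|_F\to0,\qquad n\|\Delta\|_F^2\le n\tau^2+o(\Lambda).
\end{equation}
By~\eqref{eq:tau}, the mean is then at most $\{1-\eta/3+o(1)\}\Lambda/2$, and the variance is $O(\Lambda)$. As $\Lambda\to\infty$, Chebyshev's inequality gives $Q'(dQ'/dP'>1/\theta)\le1/8$ for large $p$. Consequently,
\begin{equation}\label{eq:change}
P'(E)\ge\theta\{Q'(E)-1/8\}\qquad\text{for every event }E .
\end{equation}

Define $Q$ like $\Pin$ but with $\varepsilon_0$ of variance $1+\tau$. Define $\bar Q$ like $\Pin$ but with $Y_0\sim N\{0,(s+\tau)I_n\}$. By Lemma~\ref{lem:cover}, $\TV(Q,\bar Q)\le1/8$ with probability tending to one. Given $h$, the laws $\Pin$ and $Q$ differ only in the variance of $\varepsilon_0$, and~\eqref{eq:frob} holds with $\|\Delta\|_F=\tau$. Averaging over $h$ gives~\eqref{eq:change} for $(P',Q')=(\Pin,Q)$.

The precision matrices for $\bar Q$ and $\Pout$ are tridiagonal, and both have off-diagonal entries $-\sqrt{w_t}$. Their difference is diagonal. Its entry for $Y_0$ is $1/(s+\tau)-1/v_0\in[0,\tau]$. Its entry for $Y_t$, $1\le t\le R$, is $w_{t+1}-w_t\in[0,K\zeta/R]$. The covariance matrix for $\bar Q$ has operator norm at most $v_0(1-\sqrt{K\zeta})^{-2}$, which tends to one. For this pair, therefore,
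\[
\|\Delta\|_F^2\le\{1+o(1)\}(\tau^2+K^2\zeta^2/q^2).
\]
The formula for $n_*$ gives $n\zeta^2=O(q\Lambda)$. So~\eqref{eq:frob} and~\eqref{eq:change} hold for $(P',Q')=(\Pout,\bar Q)$. Adding the two inequalities gives, for all $E$,
\[
\Pin(E)+\Pout(E^c)\ge\theta\{Q(E)+\bar Q(E^c)-1/4\}\ge\theta/2 .
\]
The infimum of the left side over $E$ is the integral in the lemma.
\end{proof}

We now connect many arms through junctions. The resulting problem resembles exact support recovery in a sequence model, where errors arise when a true coordinate and a false one can be exchanged; see, for example, \citet{Butucea2018}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(i)]
Let $H$ be the largest integer with $2q^2(2m)^H\le p/2$. Arrange copies of the junction in a rooted tree with $H$ levels. The root shares each of its $2m$ ports with a different junction on the next level. Every other junction above the last level does the same with its remaining $2m-1$ ports. Each remaining port on the last level serves as the variable $Y_R$ of its own arm. We obtain a tree whose inner vertices are junctions, whose leaves are arms, and whose edges are ports. There are at most $(2m)^H$ junctions and at most $(2m)^H$ arms, so for large $p$ the construction has at most $p/2$ variables. Also $(2m)^H=p^{1-o(1)}$, so that $m^H\ge p^{1-\eta/8}$ for large $p$.

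A \emph{configuration} $\omega$ is an orientation of this tree in which every junction has exactly $m$ incoming edges. Configurations exist, as one may choose the orientations level by level. Given $\omega$, each junction uses the structural equations of Section~\ref{sec:junction} with its incoming ports as inputs. An arm that points into the tree uses the equations of $\Pin$. An arm that points out of the tree receives $Y_R$ from its junction and uses the recursion of $\Pout$.

Every variable has exactly one equation. The system is acyclic because an oriented tree is acyclic, as are the equations within each junction and each arm. For large $p$ we have $|\C|+m\le q-1$, so these models form a family as in Lemma~\ref{lem:weak}. As a prior, draw $\omega$ uniformly, and draw the indices in~\eqref{eq:codeword} independently for each inward arm. Inputs of a junction are parents of all its variables $V_c$, and outputs are their children. Hence any topological ordering determines $\omega$, and it suffices to bound the Bayes error for estimating $\omega$.

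By~\eqref{eq:junctiondensity}, the density of the sample given $Z$ and $\omega$ is
\[
\prod_{\text{junctions}}f(V\mid U)\prod_{\text{ports between junctions}}\phi_v\;\prod_{\text{inward arms}}d\Pin\prod_{\text{outward arms}}d\Pout ,
\]
where $f$ is now multiplied over the $n$ observations. The first two products do not depend on $\omega$. Integrating them out shows that, given $Z$ and $\omega$, the arms are independent with laws $\Pin$ or $\Pout$.

Fix a $Z$ for which the conclusion of Lemma~\ref{lem:overlap} holds. Let $L=d\Pin/d\Pout$, and let $T$ be a median of $L$ under the normalized measure $\min(\Pin,\Pout)$. Then
\[
\Pin(L\le T)\ge\theta/4,\qquad\Pout(L\ge T)\ge\theta/4 .
\]
In every configuration, exactly $m^H$ inward arms have a directed path in the tree to the root, and exactly $m^H$ outward arms can be reached from the root. Let $J_1$ count the former arms with $L\le T$, and let $J_2$ count the latter arms with $L\ge T$. Given $Z$ and $\omega$, these counts are independent binomial variables, each with mean at least
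\[
m^H\theta/4\;\ge\;\sqrt\epsilon\,p^{\eta/8}/4\;=:\;\mu .
\]

Choose one counted arm of each kind, and reverse the directed path between them. Every junction on the path keeps $m$ incoming edges, so the result is a configuration. Only the two chosen arms change direction, and the likelihood does not decrease. Thus at least $1+J_1J_2$ configurations have likelihood at least that of $\omega$. Maximum likelihood with uniform tie-breaking is a Bayes rule, so the Bayes error is at least $1-\EE\{(1+J_1J_2)^{-1}\}$. Here we set $J_1=J_2=0$ for the exceptional $Z$.

If $\epsilon\ge p^{-\eta/8}$, then $\mu\ge p^{\eta/16}/4$, and the Bayes error is $1-o(1)$. If $\epsilon<p^{-\eta/8}$, then for large $p$ the Bayes error is at least
\[
\tfrac12\PP(J_1J_2\ge1)\ge\tfrac14(1-e^{-\mu})^2\ge\min\big(1/16,\;\epsilon p^{\eta/4}/256\big).
\]
In both cases it exceeds $\epsilon$ for large $p$. Lemma~\ref{lem:weak} completes the proof.
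\end{proof}

\subsection{Edges of Fixed Strength}

When $\zeta$ stays away from zero, the second term in~\eqref{eq:balance} dominates, and blocks of four variables suffice.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}(ii)]
Let $\zeta\to\zeta_0>0$, so that $n_*\sim2q(\log p)/\ell$. For large $p$, Lemma~\ref{lem:cover} applies with $\rho=(1+\zeta)^{1/r}-1\sim\ell/q$. Draw $h_1$ and $h_2$ as in~\eqref{eq:codeword} with independent indices. With $b=\sqrt\zeta$, set
\begin{align*}
Y_1&=h_1+\varepsilon_1,& Y_3&=bY_2-\zeta Y_1-\frac{b\,h_2}{\sqrt{1+\zeta}}+\varepsilon_3,\\
Y_2&=bY_1+\frac{h_2}{\sqrt{1+\zeta}}+\varepsilon_2,& Y_4&=bY_3+\frac{b}{1+\zeta}Y_1+\varepsilon_4 .
\end{align*}
The irredundant edges among these variables are $1\to2\to3\to4$, and each has weight $b$.

The signal $h_2$ is added to $(\varepsilon_2,\varepsilon_3)$ along a unit vector. Rotate this pair of errors and apply Lemma~\ref{lem:cover} twice. It follows that replacing $h_1$ and $h_2$ by $N(0,\zeta I_n)$ vectors, independent of each other and of $(Z,\varepsilon)$, changes the law of the sample of $(Z,Y)$ by $o(1)$ in total variation. We have $Y_3=b\varepsilon_2+\varepsilon_3$. So after the replacement, the pairs $(Y_1,Y_4-bY_3)$ and $(Y_3,Y_2-bY_1)$ are independent and Gaussian, and both have covariance
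\[
\begin{pmatrix}1+\zeta&b\\b&1+\zeta/(1+\zeta)\end{pmatrix}.
\]
The law is then invariant under the relabelling $(1,2,3,4)\mapsto(3,4,1,2)$. No ordering is topological for both labellings, because $1$ is an ancestor of $3$.

Take a fixed number $k$ of such blocks with independent indices and errors, and relabel each block independently with probability $1/2$. Every estimator succeeds with probability at most $2^{-k}+o(1)$. Choose $k$ with $2^{-k}<1-\epsilon$, and apply Lemma~\ref{lem:weak} for $\B^+$.
\end{proof}

\section{Discussion}

We have determined the sample size for causal ordering under equal variances, with its leading constant, when the in-degree grows more slowly than any power of $p$. In the settings of Theorem~\ref{thm:main}, no estimator improves on the top-down algorithm by a constant factor in the worst case. This includes maximum likelihood over all graphs and estimators that know $\sigma^2$ and $\zeta$.

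The two terms in~\eqref{eq:balance} have different origins. If $n\le(1-\eta)8\Lambda/\zeta^2$, then the proof for weak edges works with $s=1$ and needs neither $Z$ nor Lemma~\ref{lem:weak}. Its models then have bounded total degree and coefficients of order $\sqrt\zeta$, so their covariance matrices tend to the identity in operator norm. Hence $\{16-o(1)\}\zeta^{-2}\log p$ observations are necessary even for very well conditioned models. Our proof that the second term is necessary uses very large coefficients.

Several cases remain open. Theorem~\ref{thm:upper} holds for all $p$, $q$ and $\zeta$, but we have not found the sharp constant for bounded $q$, for $q$ growing like a power of $p$, for $\gamma>\sigma$, or for fixed $\zeta$ in the smaller class $\B$. The junctions are also very large, so the lower bound for weak edges is an asymptotic statement and says little about graphs of moderate size.

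\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{Boucheron2013}
Boucheron, S., Lugosi, G., and Massart, P. (2013). \emph{Concentration Inequalities}. Oxford University Press.

\bibitem[Butucea et~al.(2018)]{Butucea2018}
Butucea, C., Ndaoud, M., Stepanova, N.~A., and Tsybakov, A.~B. (2018). Variable selection with Hamming loss. \emph{Ann. Statist.}, 46:1837--1875.

\bibitem[Chen et~al.(2019)]{Chen2019}
Chen, W., Drton, M., and Wang, Y.~S. (2019). On causal discovery with an equal-variance assumption. \emph{Biometrika}, 106:973--980. arXiv:1807.03419.

\bibitem[Daskalakis et~al.(2025)]{Daskalakis2025}
Daskalakis, C., Kandiros, V., and Yao, R. (2025). Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164.

\bibitem[Gao et~al.(2022)]{Gao2022}
Gao, M., Tai, W.~M., and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. In \emph{Proceedings of AISTATS}. arXiv:2201.10548.

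\bibitem[Han and Verd\'u(1993)]{Han1993}
Han, T.~S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Trans. Inform. Theory}, 39:752--772.

\bibitem[Hsu et~al.(2012)]{Hsu2012}
Hsu, D., Kakade, S.~M., and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. \emph{Electron. Commun. Probab.}, 17(52):1--6.

\bibitem[Joseph and Barron(2014)]{Joseph2014}
Joseph, A. and Barron, A.~R. (2014). Fast sparse superposition codes have near exponential error probability for $R<C$. \emph{IEEE Trans. Inform. Theory}, 60:919--942.

\bibitem[Loh and B\"uhlmann(2014)]{Loh2014}
Loh, P.-L. and B\"uhlmann, P. (2014). High-dimensional learning of linear causal networks via inverse covariance estimation. \emph{J. Mach. Learn. Res.}, 15:3065--3105.

\bibitem[Peters and B\"uhlmann(2014)]{Peters2014}
Peters, J. and B\"uhlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101:219--228.

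\bibitem[Reeves et~al.(2019)]{Reeves2019}
Reeves, G., Xu, J., and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

\bibitem[Shin et~al.(2026)]{Shin2026}
Shin, D., Kang, B., Lee, I., and Park, G. (2026). Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785.

\bibitem[Wyner(1975)]{Wyner1975}
Wyner, A.~D. (1975). The common information of two dependent random variables. \emph{IEEE Trans. Inform. Theory}, 21:163--179.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:upper} and of the Upper Bounds in Theorem~\ref{thm:main}}\label{app:upper}

Following \citet{Daskalakis2025}, we analyze residual sums of squares directly. As stressed by \citet{Shin2026}, we need only an upper bound on the criterion for correct choices and a lower bound for incorrect ones.

We use two standard inequalities. The first is Bernstein's inequality \citep[Theorem 2.10]{Boucheron2013}. If $T_1,\dots,T_n$ are independent and centered, with $\EE T_i^2\le w$ and $\EE|T_i|^r\le r!\,wc^{r-2}/2$ for all integers $r\ge3$, then
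\begin{equation}\label{eq:bernstein}
\PP\Big(\sum_iT_i\ge\sqrt{2nwt}+ct\Big)\le e^{-t},\qquad t>0.
\end{equation}
The second is due to \citet{Hsu2012}. If $\EE e^{\langle u,y\rangle}\le e^{\kappa\|u\|^2/2}$ for all $u\in\RR^n$, and $P$ is a fixed orthogonal projection of rank $d$, then
\begin{equation}\label{eq:hkz}
\PP\big\{\|Py\|^2>\kappa(d+2\sqrt{dt}+2t)\big\}\le e^{-t},\qquad t>0.
\end{equation}

Scale the data so that $\sigma^2=1$. A variable $\xi$ with $\EE e^{t\xi}\le e^{\kappa t^2/2}$ for all $t$ satisfies $\EE e^{\xi^2/(4\kappa)}\le\sqrt2$, as one sees by averaging over a Gaussian $t$. Hence $\EE\xi^4\le32\kappa^2$. If $\kappa=\EE\xi^2=1$, then expanding $\EE\cosh(t\xi)\le e^{t^2/2}$ at zero gives $\EE\xi^4\le3$. This justifies the two choices of $\nu$ mentioned after Theorem~\ref{thm:upper}.

For an irredundant edge $e=(k\to j)$, the total effect of $\varepsilon_k$ on $X_j$ is $\beta_{jk}$. We may therefore write
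\[
X_j=(1+\beta_{jk}^2)^{1/2}y_e+z_e,\qquad y_e=\frac{\varepsilon_j+\beta_{jk}\varepsilon_k}{(1+\beta_{jk}^2)^{1/2}},
\]
where $z_e$ involves neither $\varepsilon_j$ nor $\varepsilon_k$. Call a set $C$ admissible for $e$ if $|C|\le q$ and $C$ contains no descendant of $k$. Let $P_{e,C}$ be the orthogonal projection in $\RR^n$ onto the span of $z_e$ and the columns of $X_C$. For admissible $C$, it has rank at most $q+1$ and is independent of $y_e$.

\begin{lemma}\label{lem:deterministic}
The top-down algorithm returns a topological ordering if
\begin{equation}\label{eq:good}
\|\varepsilon_i\|^2<(1+\zeta)\|(I-P_{e,C})y_e\|^2
\end{equation}
for all nodes $i$, all irredundant edges $e$, and all $C$ admissible for $e$.
\end{lemma}

\begin{proof}
Suppose the current list $\Theta$ is ancestral and incomplete. Some $i\notin\Theta$ has all its parents in $\Theta$, and its criterion~\eqref{eq:criterion} is at most $\|\varepsilon_i\|^2$. Now let $j\notin\Theta$ have a parent outside $\Theta$, and let $k$ be the last such parent in a fixed topological ordering. No descendant of $k$ lies in $\Theta$. A second directed path from $k$ to $j$ would therefore pass through a later parent outside $\Theta$, which is impossible. So $e=(k\to j)$ is irredundant, and every $C\subseteq\Theta$ with $|C|\le q$ is admissible for $e$. The residual sum of squares of $X_j$ on $X_C$ is at least
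\[
\|(I-P_{e,C})X_j\|^2\ge(1+\zeta)\|(I-P_{e,C})y_e\|^2 .
\]
By~\eqref{eq:good}, $j$ is not selected. Hence $\Theta$ remains ancestral at every step.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\lambda\in(0,1]$. For a single observation, put $T=\lambda\varepsilon_i^2-y_e^2+1-\lambda$, which is centered. Write $y_e=c_1\varepsilon_j+c_2\varepsilon_k$ with $c_1^2+c_2^2=1$. Then $\EE e^{ty_e}\le e^{\kappa t^2/2}$ for all $t$, and since $\nu\ge2$,
\[
\VV(y_e^2)\le\nu(c_1^4+c_2^4)+4c_1^2c_2^2\le\nu .
\]
The covariance of $\varepsilon_i^2$ and $y_e^2$ is nonnegative, so $\EE T^2\le2\nu$. Moreover, $|T|\le\max(\varepsilon_i^2,y_e^2)+1$, which gives $\EE e^{|T|/(4\kappa)}\le e^{1/4}(2\sqrt2-1)<3$. With $c=128\kappa^3/\nu$ and $\nu\le32\kappa^2$, it follows that
\[
\EE|T|^r\le2\,r!\,(4\kappa)^r\le r!\,\nu c^{r-2},\qquad r\ge3 .
\]
There are at most $p^2q$ pairs $(i,e)$. By~\eqref{eq:bernstein}, with probability at least $1-\epsilon/2$ all of them satisfy
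\begin{equation}\label{eq:fluct}
\lambda\|\varepsilon_i\|^2-\|y_e\|^2\le-n(1-\lambda)+2\sqrt{\nu nx}+cx .
\end{equation}

There are at most $pq(ep/q)^q$ admissible pairs $(e,C)$. Apply~\eqref{eq:hkz} conditionally on $P_{e,C}$, with $t=q\log(ep/q)+x$. With probability at least $1-\epsilon/2$, we obtain $\|P_{e,C}y_e\|^2\le\kappa D$ for all these pairs. Taking $\lambda=1/(1+\zeta)$ in~\eqref{eq:fluct}, we see that~\eqref{eq:subg} implies~\eqref{eq:good} with probability at least $1-\epsilon$.

Now let the errors be Gaussian, so that $\kappa=1$, $\nu=2$ and $c=64$. Enlarge $P_{e,C}$, independently of $y_e$, to a projection $P$ of even rank $d\in\{q+1,q+2\}$. The ratio $\|(I-P)y_e\|^2/\|y_e\|^2$ has the $\mathrm{Beta}\{(n-d)/2,d/2\}$ distribution. This is the law of a product of independent $\mathrm{Beta}\{(n-d)/2+u,1\}$ variables for $u=0,\dots,d/2-1$. The negative logarithm of each factor is exponential with rate at least $(n-d)/2$. So $-(n-d)$ times the logarithm of the ratio is stochastically dominated by $\chi^2_d$. By~\eqref{eq:hkz} and the same union bound, with probability at least $1-\epsilon/2$,
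\[
\|y_e\|^2\le e^{D/(n-q-2)}\|(I-P_{e,C})y_e\|^2
\]
for all admissible pairs. Take $\lambda=e^{D/(n-q-2)}/(1+\zeta)$. Under~\eqref{eq:gauss} we have $\lambda<1$, and the right side of~\eqref{eq:fluct} is negative. Again~\eqref{eq:good} holds with probability at least $1-\epsilon$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
The assumptions on $q$ give $x\sim\Lambda$ and $D\le\{1+o(1)\}(2q\log p+2\Lambda)$. Let $n\ge(1+\eta)n_*$.

Suppose $\zeta\to0$, and take $\kappa=1$ and $\nu=2$. Since $n\ge8\Lambda/\ell^2$, we have $\Lambda=o(n\ell)$. By~\eqref{eq:balance}, the right side of~\eqref{eq:subg} is at most
\[
\{1+o(1)\}\big(\sqrt{8n\Lambda}+2q\log p\big)+o(n\ell)\le\{(1+\eta)^{-1/2}+o(1)\}\,n\ell .
\]
The left side is $\{1+o(1)\}n\ell$, so~\eqref{eq:subg} holds for large $p$.

Suppose instead that $\zeta\to\zeta_0>0$ and that $\epsilon$ is fixed. Then $n_*\sim2q(\log p)/\ell$, and both $q$ and $x$ are $o(n)$. For large $p$ we have $D/(n-q-2)\le\ell/(1+\eta/2)$. The left side of~\eqref{eq:gauss} is therefore at least a positive constant times $n$, while the right side is $o(n)$.
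\end{proof}

\end{document}
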